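# A SHORT CONVERGENCE PROOF FOR BURKE'S ROBUST TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke's trust region method for possibly infeasible nonlinear programs measures stationarity by the value of a relaxed linear subproblem. His convergence theorem asserts that, given sufficient decrease, bounded Hessian approximations, and bounded, uniformly continuous derivatives, this measure tends to zero unless the method stops, the penalty parameter diverges, or the penalty values tend to $-\infty$. The original proof rests on a perturbation analysis of the subproblem. This note gives a short direct proof that compares two linear models at a single point. It needs no continuity of the measure and no bound on the derivatives. Like the original, it requires the subproblems to have Kuhn–Tucker multipliers at all but finitely many iterations. That requirement is automatic for polyhedral sets and norms. It is missing from the printed statement of the theorem, and an example shows that the statement is false without it.

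**Key words.** trust regions, exact penalty functions, global convergence

**AMS(MOS) subject classifications.** 90C30, 65K05

## 1. Introduction

Let $X\subset\mathbb R^n$ and $C\subset\mathbb R^m$ be nonempty closed convex sets, and let $f$ and $g$ be differentiable on an open set containing $X$, with values in $\mathbb R$ and $\mathbb R^m$. Burke [3] proposed a trust region method for

$$\mathcal P:\quad \text{minimize } f(x)\quad\text{subject to } x\in X,\ g(x)\in C$$

that presupposes neither feasibility nor a constraint qualification. Steps are judged by the penalty function

$$P_\alpha(x):=f(x)+\alpha\operatorname{dist}(g(x)|C),\qquad x\in X.$$

A linear subproblem $LP(x)$ supplies both the parameter $\alpha$ and a stationarity measure $\Delta_\alpha(x)$. The main result of that paper [3, Thm. 5.3] gives conditions under which this measure tends to zero along the whole sequence of iterates. Our purpose is to prove it more simply.

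The earlier work closest to ours falls into three groups.

1. For smooth problems, convergence of the whole sequence of gradients goes back to Thomas [11]; see [5, Thm. 6.4.6] and [7, Thm. 4.6]. One shows that the iterates move little while the gradient is large, and concludes from the uniform continuity of the gradient.
2. For composite problems there are the analyses of Powell [9], of Burke and Engle [4], and recently of Antil [1]. The last two work under Lipschitz hypotheses, and their measures come from a model of the function being minimized rather than from $LP(x)$.
3. For the measure $\Delta_\alpha$, the only proof we know is Burke's, which follows [9]. It needs the uniform continuity of $\Delta_\alpha$, and this is laborious because the feasible set of $LP(x)$ moves with $x$. It is obtained from perturbation estimates [3, Props. 4.1, 4.2], exact penalization theorems from [2], and a continuity condition on the relaxation parameter. An argument by contradiction, with nested subsequences and two exit cases, then completes the proof.

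We dispense with the continuity of $\Delta_\alpha$ altogether. If $\Delta_\alpha$ is markedly negative at a late iterate, then some nearby point has a penalty value *below the limit* of the penalty values. The linear model at every nearby iterate detects this point, so none of those iterates can be almost stationary. One convexity lemma and one Taylor estimate make this precise. The bound on the movement of the iterates is the classical one from the first group, and our handling of the radii adapts a device of Powell [8]. Passing between a function and its models through a two-sided error bound is also the theme of [6]. What we add is the comparison at a common point, together with the rescaling in Lemma 3.1 that permits it.

One correction to the statement is necessary. Burke notes [3, §2, Remark (4)] that his proof needs the penalty parameter to dominate the norm of a multiplier of $LP(x_k)$. His algorithm, however, continues when there is no multiplier, and the printed theorem does not exclude this. We assume that it happens only finitely often, and we show that the theorem fails otherwise. No other hypothesis is added, and two are removed.

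The algorithm is recalled in §2 and the subproblem is studied in §3. The theorem is proved in §4, and §5 contains the counterexample. No result of [3] is used in the proofs.

We write $\|\cdot\|$ for given norms on $\mathbb R^n$ and $\mathbb R^m$, $\mathbb B$ for either closed unit ball, and $\|\cdot\|_0$ for the dual norm. The normal cone to a convex set $K$ at $a\in K$ is $N(a|K):=\{w:\langle w,b-a\rangle\le0\text{ for all }b\in K\}$.

## 2. The algorithm

For $x\in X$ and $\tau\ge0$ put

$$d_x(s):=\operatorname{dist}(g(x)+g'(x)s|C),\qquad \varphi(x,\tau):=\min\{d_x(s):s\in[X-x]\cap\tau\mathbb B\},$$

$$L_\alpha(s;x):=f'(x)s+\alpha[d_x(s)-d_x(0)].$$

Both $d_x$ and $L_\alpha(\cdot\,;x)$ are convex, and $L_\alpha(0;x)=0$.

Fix $0<\rho_1<\rho_2$, $\theta_0>0$, and a function $\theta:X\to[\theta_0,1]$. Call the data *polyhedral* if $X$, $C$, and both unit balls are polyhedral. For other data it is required, as in [3], that

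$$\theta(x)=1\quad\text{only if}\quad\varphi(x,\rho_1)=\varphi(x,0).\tag{2.1}$$

With $\nu(x):=\varphi(x,0)+\theta(x)[\varphi(x,\rho_1)-\varphi(x,0)]$, the subproblem is

$$LP(x):\quad\text{minimize } f'(x)s\quad\text{subject to } s\in[X-x]\cap\rho_2\mathbb B,\quad g(x)+g'(x)s\in C+\nu(x)\mathbb B.$$

The last constraint says that $d_x(s)\le\nu(x)$. Since $\nu(x)\ge\varphi(x,\rho_1)$, the feasible set is nonempty, and it is compact. For any solution $\bar s$, Burke's measure is

$$\Delta_\alpha(x):=f'(x)\bar s+\alpha[\nu(x)-d_x(0)].$$

The multiplier set $KTM(x)$ consists of the vectors $y$ such that, for some solution $\bar s$ and some $w$ and $z$,

$$\begin{gathered}0=f'(x)^T+g'(x)^Ty+w+z,\\ y\in N(g(x)+g'(x)\bar s\,|\,C+\nu(x)\mathbb B),\quad w\in N(x+\bar s|X),\quad z\in N(\bar s|\rho_2\mathbb B).\end{gathered}\tag{2.2}$$

The algorithm of [3, §2] can be stated as follows.

**Initialization.** The inputs are $x_0\in X$, a matrix $H_0$, and numbers $\alpha_{-1}>0$, $\varepsilon>0$, $0<t_0<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$, and $0<\beta_1\le\beta_2<\beta_3\le1$.

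**Step 1.** If $KTM(x_k)\neq\emptyset$, pick $y_k$ in this set. If the set is empty or $\alpha_{k-1}\ge\|y_k\|_0+\varepsilon$, keep $\alpha_k:=\alpha_{k-1}$. Otherwise let $\alpha_k:=\max\{\|y_k\|_0+\varepsilon,\alpha_{k-1}+4\varepsilon\}$.

**Step 2.** Pick $s_k,\hat s_k\in[X-x_k]\cap t_k\rho_2\mathbb B$ so that the predicted reduction

$$p_k:=-L_{\alpha_k}(s_k;x_k)-\tfrac12s_k^TH_ks_k$$

is positive. Terminate if this is impossible.

**Step 3.** Let $x_k^+$ be whichever of $x_k+s_k$ and $x_k+\hat s_k$ has the smaller value of $P_{\alpha_k}$ (the latter in a tie), and let $r_k:=[P_{\alpha_k}(x_k)-P_{\alpha_k}(x_k^+)]/p_k$. Pick

$$t_{k+1}\in\begin{cases}[\gamma_1t_k,\gamma_2t_k]&\text{if }r_k<\beta_2,\\ \{t_k\}&\text{if }\beta_2\le r_k<\beta_3,\\ [t_k,\min\{1,\gamma_3t_k\}]&\text{if }r_k\ge\beta_3.\end{cases}$$

**Step 4.** If $r_k<\beta_1$, the step is *rejected*, and iteration $k+1$ starts at Step 2 with $x$, $\alpha$, and $H$ unchanged. Otherwise it is *accepted*: set $x_{k+1}:=x_k^+$, pick $H_{k+1}$, and start iteration $k+1$ at Step 1.

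Thus $0<t_k\le1$, and whenever $KTM(x_k)$ is nonempty it contains a vector of dual norm at most $\alpha_k$. We abbreviate $\Delta_k:=\Delta_{\alpha_k}(x_k)$. The sufficient decrease condition concerns the step $s_k$ picked in Step 2.

**Assumption 2.1.** To each $\delta>0$ there corresponds $c>0$ such that $\Delta_k\le-\delta$ implies $p_k\ge ct_k$.

Assumption 5.1 of [3] has $\kappa_1\min\{\kappa_2,t_k\}$ in place of $ct_k$. The two forms are equivalent because $t_k\le1$: take $c=\kappa_1\min\{\kappa_2,1\}$.

## 3. The linear subproblem

The following lemma compares $\Delta_\alpha$ with the linear model of the penalty function. It involves only one point $x$.

**Lemma 3.1.** *Let $x\in X$ and $\alpha>0$.*

(1) *If $\bar s$ solves $LP(x)$, then $L_\alpha(\tau\bar s;x)\le\tau\Delta_\alpha(x)$ for $0\le\tau\le1$.*

(2) *If some $y\in KTM(x)$ has $\|y\|_0\le\alpha$, then $\Delta_\alpha(x)\le0$ and*

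$$L_\alpha(s;x)\ge\Delta_\alpha(x)/\theta_0\quad\text{for all } s\in[X-x]\cap\rho_1\mathbb B.$$

*Proof.* (1) Since $d_x(\bar s)\le\nu(x)$, we have $L_\alpha(\bar s;x)\le\Delta_\alpha(x)$. Now use convexity.

(2) Write $\theta=\theta(x)$ and $\nu=\nu(x)$, and take $\bar s,w,z$ as in (2.2). Given $s$, let $\eta:=\theta[d_x(s)-\varphi(x,\rho_1)]\ge0$. By convexity,

$$d_x(\theta s)\le d_x(0)+\theta[d_x(s)-d_x(0)]=\nu+\eta .$$

Hence $g(x)+g'(x)\theta s=a+b$ with $a\in C+\nu\mathbb B$ and $\|b\|\le\eta$. As $\theta s\in[X-x]\cap\rho_2\mathbb B$, (2.2) yields

$$f'(x)(\bar s-\theta s)=\langle y,a-g(x)-g'(x)\bar s\rangle+\langle w+z,\theta s-\bar s\rangle+\langle y,b\rangle\le0+0+\alpha\eta .$$

Therefore

$$\Delta_\alpha(x)\le\theta f'(x)s+\alpha[\nu+\eta-d_x(0)]=\theta L_\alpha(s;x).$$

The choice $s=0$ gives $\Delta_\alpha(x)\le0$, and then $\Delta_\alpha(x)/\theta\ge\Delta_\alpha(x)/\theta_0$. □

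*Remark.* Part (1) is implicit in the proof of [3, Prop. 5.1]. Part (2) is the usual exact penalty estimate for a convex program (compare [2]), applied at $\theta s$ rather than at $s$.

The next lemma is the standard existence result for multipliers. In §4 it is needed only for a run that terminates at a point without one.

**Lemma 3.2.** *If $x\in X$ and $KTM(x)=\emptyset$, then the data are not polyhedral, $\varphi(x,\rho_1)=\varphi(x,0)$, and $\Delta_\alpha(x)\le0$ for every $\alpha$.*

*Proof.* For polyhedral data, $LP(x)$ is a solvable linear program and so has multipliers. Suppose that the data are not polyhedral and $\varphi(x,\rho_1)<\varphi(x,0)$. By (2.1), $\varphi(x,\rho_1)<\nu(x)$. A step $s\in X-x$ attaining $\varphi(x,\rho_1)$ then satisfies Slater's condition:

$$s\in\operatorname{int}\rho_2\mathbb B,\qquad g(x)+g'(x)s\in\operatorname{int}(C+\nu(x)\mathbb B).$$

Under this condition the normal cone to the feasible set is the sum of the cones contributed by the three constraints [10, Thms. 23.8, 23.9]. So (2.2) holds at any solution, a contradiction. Thus $\nu(x)=d_x(0)$, the step $0$ is feasible, and $\Delta_\alpha(x)=f'(x)\bar s\le0$. □

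## 4. Convergence

**Theorem 4.1.** *Let $\{x_k\}$ be generated by the algorithm of §2 under Assumption 2.1. Suppose that $\{H_k\}$ is bounded, that $f'$ and $g'$ are uniformly continuous on $S:=[\overline{\operatorname{co}}\{x_k\}+\rho_2\mathbb B]\cap X$, and that*

$$KTM(x_k)=\emptyset\ \text{ for at most finitely many }k.\tag{4.1}$$

*Then one or more of the following holds:*

(1) *the algorithm terminates at an index $k$ with $\Delta_k=0$;*

(2) $\alpha_k\uparrow+\infty$;

(3) $P_{\alpha_k}(x_k)\to-\infty$, *monotonically from some index on;*

(4) $\Delta_k\to0$.

*Proof.* By Lemmas 3.1(2) and 3.2, $\Delta_k\le0$ for all $k$. If $\Delta_k<0$, Lemma 3.1(1) shows that a small multiple of a solution of $LP(x_k)$ has positive predicted reduction. So termination implies (1).

Suppose then that the sequence is infinite and that (2) and (3) fail. Every increase of $\alpha_k$ is at least $4\varepsilon$. After discarding finitely many iterations, we may assume that $\alpha_k=\alpha$ and that Lemma 3.1(2) applies at every $x_k$. Write $P:=P_\alpha$ and $P_k:=P(x_k)$. The values $P_k$ are nonincreasing and have a finite limit $P_*$.

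Let $\omega$ be a common nondecreasing modulus of continuity for $f'$ and $g'$ on the convex set $S$. Put $e(\tau):=(1+\alpha)\tau\rho_2\,\omega(\tau\rho_2)$, so that $e(\tau)=o(\tau)$ as $\tau\downarrow0$. Since $\operatorname{dist}(\cdot|C)$ is 1-Lipschitz, the mean value inequality gives

$$|P(x_k+s)-P_k-L_\alpha(s;x_k)|\le e(\tau)\quad\text{for } s\in[X-x_k]\cap\tau\rho_2\mathbb B,\ \ 0<\tau\le1.\tag{4.2}$$

Also, for any $c>0$, the acceptance test gives

$$t_i\le\frac{P_i-P_{i+1}}{\beta_1c}\quad\text{if step $i$ is accepted and } p_i\ge ct_i.\tag{4.3}$$

*(a) For each $c>0$, there are infinitely many $i$ with $p_i<ct_i$.*

Suppose not. A rejected step has $t_{i+1}\le\gamma_2t_i$ and an accepted one has $t_{i+1}\le\gamma_3t_i$. So (4.3) gives $t_{i+1}\le\gamma_2t_i+o(1)$, whence $t_i\to0$. By (4.2) and the bound on $H_i$,

$$r_i\ge\frac{P_i-P(x_i+s_i)}{p_i}\ge1-\frac{e(t_i)+O(t_i^2)}{ct_i}\longrightarrow1 .$$

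Thus $r_i\ge\beta_2$ for large $i$, and the positive sequence $\{t_i\}$ is eventually nondecreasing. This contradicts $t_i\to0$.

*(b) Comparison at a common point.*

Fix $0<\tau\le\rho_1/(2\rho_2)$, and let $c$ correspond to $\delta=\tau^2$ in Assumption 2.1. Consider any $k$ with $P_k-P_*\le\beta_1c\tau$. By (a), there is a first $j\ge k$ with $p_j<ct_j$. Then $\Delta_j>-\tau^2$. Summing (4.3) over the accepted steps $i$ with $k\le i<j$ gives

$$\|x_j-x_k\|\le\rho_2\frac{P_k-P_j}{\beta_1c}\le\tau\rho_2 .$$

Let $\bar s$ solve $LP(x_k)$, and put $\hat x:=x_k+\tau\bar s\in X$. This point is within $2\tau\rho_2\le\rho_1$ of both $x_k$ and $x_j$. Apply (4.2) at both iterates, with Lemma 3.1(1) at $x_k$ and Lemma 3.1(2) at $x_j$:

$$P_*-\frac{\tau^2}{\theta_0}-e(2\tau)\ \le\ P(\hat x)\ \le\ P_k+\tau\Delta_k+e(2\tau).$$

Hence, for all large $k$,

$$0\ge\Delta_k\ge-\frac{P_k-P_*}{\tau}-\frac{\tau}{\theta_0}-\frac{2e(2\tau)}{\tau}.$$

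Letting $k\to\infty$ and then $\tau\downarrow0$ proves (4). □

*Remarks.* (1) Two hypotheses of [3, Thm. 5.3] were not used: the boundedness of $f'$ and $g'$, and the continuity condition [3, (4.1)] on $\theta$.

(2) By Lemma 3.2, our condition (4.1) is automatic for polyhedral data, which is the setting of both applications in [3, §§6, 7]. In Burke's proof the condition enters through [3, Prop. 4.2(2)], whose hypothesis cannot hold at a point where $KTM$ is empty.

(3) Part (a) does not use (4.1). Together with Assumption 2.1, it shows that the theorem remains true without (4.1) if conclusion (4) is asserted only along a subsequence.

## 5. An example without multipliers

**Proposition 5.1.** *There is an infinite run of the algorithm that satisfies every hypothesis printed in [3, Thm. 5.3], has $\Delta_k<0$ for all $k$, and satisfies none of conclusions* (1)–(4).

*Proof.* Let $n=m=2$, with the maximum norm on both spaces, and take

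$$X=[-2,2]^2,\quad C=\{(a,b):b\ge a^2\},\quad f(u,v)=u(1+v),\quad g(u,v)=(h(u),0).$$

Here $h(u):=0$ for $u\le0$, and

$$h(u):=u^4\sin(\pi\log_2u)\,[1+\cos(\pi\log_2u)]\quad\text{for }u>0.$$

The function $h$ is continuously differentiable, so $f'$ and $g'$ are bounded and uniformly continuous on $X$. For $u=4^{-(i+1)}$, $i\ge0$, we have

$$h(u)=h(u/2)=h'(u/2)=0,\qquad 0<h'(u)=2\pi u^3/\ln2<\tfrac12 .$$

Take $\rho_1=\frac12$, $\rho_2=1$, and the constant function $\theta\equiv\frac12$, which is admissible in [3]. At both $(u,0)$ and $(u/2,0)$ we have $g=0$ and $\nu=0$.

At $x=(u,0)$, the linearized constraint forces the first component of $s$ to vanish. Since $f'(x)=(1,u)$, the solution is $\bar s=(0,-1)$ and $\Delta_\alpha(x)=-u$. In (2.2) we would have $w=0$ and $y,z\in\{0\}\times\mathbb R_-$, so $g'(x)^Ty=0$. The first component of the equation would then read $0=1$. Hence $KTM(x)=\emptyset$.

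At $x=(u/2,0)$, we have $g'(x)=0$. So $0\in KTM(x)$ and $\Delta_\alpha(x)=-1-u/2$.

Now choose

$$\alpha_{-1}=\varepsilon=1,\quad\gamma_1=\gamma_2=\tfrac14,\quad\gamma_3=1,\quad\beta_1=\beta_2=\tfrac12,\quad\beta_3=1,\quad H_k=\operatorname{diag}(0,-2).$$

Take $\hat s_k=s_k$, and take $y_k=0$ whenever $KTM(x_k)\ne\emptyset$. Then $\alpha_k=1$ for all $k$. Starting from $x_0=(\frac14,0)$ and $t_0=\frac12$, the following cycle, in which $u=4^{-(i+1)}$, is a valid run.

| $k$ | $x_k$ | $t_k$ | $s_k$ | $p_k$ | actual reduction | outcome | $\Delta_k$ |
|---|---|---|---|---|---|---|---|
| $3i$ | $(u,0)$ | $2u$ | $(0,-2u)$ | $6u^2$ | $2u^2$ | rejected | $-u$ |
| $3i+1$ | $(u,0)$ | $u/2$ | $(-u/2,0)$ | in $[u/4,u/2]$ | $u/2$ | accepted | $-u$ |
| $3i+2$ | $(u/2,0)$ | $u/2$ | $(-u/4,0)$ | $u/4$ | $u/4$ | accepted | $-1-u/2$ |

The second row uses $0\le d_{x_k}(s_k)\le h'(u)u/2\le u/4$. The cycle ends at $(u/4,0)$ with radius $2(u/4)$, so it repeats with $u/4$ in place of $u$.

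In every row $p_k\ge|\Delta_k|t_k/4$, so Assumption 2.1 holds with $c=\delta/4$. Yet the run is infinite, $\alpha_k$ is constant, $P_1(x_k)\to0$, and $\Delta_{3i+2}<-1$ for every $i$. □
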